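# Posterior Sampling via Averaging: Exact Cases and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive approximate Bayesian computation (P-ABC) handles $M$ observations by passing each one through the same generator, with the same noise, and averaging the outputs. In this paper, we determine which posteriors can be sampled in this way. For a regular model of any dimension, the average is exact for infinitely many $M$ if and only if the model is an affine image of a product of normal, gamma and hyperbolic secant families with conjugate priors. For a scalar parameter, giving each observation its own noise adds exactly the Poisson and negative binomial families, and arbitrarily correlated noise adds the binomial family. We also prove sharp approximation barriers. Relative to the posterior width, the Wasserstein error is at least of order $1$ outside exponential families, $M^{-1/2}$ unless the variance function is quadratic, and $M^{-1}$ unless the prior has conjugate form.

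## 1 Introduction

Generative methods for approximate Bayesian computation represent a posterior by a sampler $f(Y,\xi)$, where $Y$ is the data and $\xi$ is noise. When $Y=(y_1,\dots,y_M)$ is an i.i.d. sample, the input of the sampler grows with $M$. In their P-ABC experiments, Yang et al. [2018, Section 4.1] avoid this growth by taking

$$\tilde\theta=\frac1M\sum_{j=1}^M f(y_j,\xi).\tag{1}$$

Earlier work bearing on (1) falls into two categories: characterizations of linear estimators, and constructions of pooled samplers.

**Linear estimators.** Under regularity conditions, an unbiased estimator attains the Cramér–Rao bound only in an exponential family [Wijsman, 1973]. Within such a family, and under conditions on its support, a linear posterior mean characterizes the conjugate prior [Diaconis and Ylvisaker, 1979]. These are the results closest to ours. They concern point estimates, and they do not distinguish one exponential family from another.

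**Pooled samplers.** Averaging subposterior draws is exact in Gaussian models [Scott et al., 2016], and averaging with Dirichlet weights is exact in multinomial models [Ferguson, 1973, Rubin, 1981]. For networks that apply a nonlinear decoder after averaging, Wehenkel et al. [2026] study sufficiency of the pooled features, and Jiang et al. [2026] study efficiency of the resulting point estimates.

Neither category says when the whole posterior distribution is the law of an average. We answer this question without restricting the function $f$ or the noise. Our contributions are three-fold:

- we classify, in every dimension, the regular Bayesian models for which (1) is exact for infinitely many $M$. Neither an exponential family nor conjugacy is assumed.
- we show that, for a scalar parameter, three natural ways of supplying noise give exactly three, five and six of the families of Morris [1982].
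- we prove lower bounds of order $1$, $M^{-1/2}$ and $M^{-1}$ for all additive generators, and show that each order is attained.

## 2 Posterior Sampling via Averaged Generators

Let $\theta\sim\pi$. Given $\theta$, let $y_1,\dots,y_M$ be i.i.d. from $P_\theta$, with density $p(y|\theta)$. All spaces are standard Borel and all maps are measurable. We work under standard conditions for the Bernstein–von Mises theorem, with a smooth prior.

**Assumption 1.** The parameter set $\Theta\subset\mathbb R^d$ is open and connected. The prior has a positive $C^2$ density on $\Theta$ and a finite second moment. The likelihood is positive and $C^1$ in $\theta$, and the Fisher information $I_\theta$ is finite, continuous and nonsingular. For every $\theta$ and $\epsilon>0$, there are uniformly consistent tests of $\theta$ against $\{\theta':|\theta'-\theta|\ge\epsilon\}$.

### 2.1 Classes of Generators

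We call (1) a *shared* generator. We also consider two successively larger classes:

$$\text{private:}\quad \tilde\theta=\frac1M\sum_j f(y_j,\xi,\xi_j),\qquad\qquad \text{additive:}\quad \tilde\theta=\frac1M\sum_j f_j(y_j,\xi).$$

Here the $\xi_j$ are i.i.d. and independent of $\xi$, and all noise is independent of $(\theta,Y)$. The functions and noise distributions may depend on $M$, the model and the prior.

Let $q(\cdot|Y)$ be the law of $\tilde\theta$ given $Y$. A generator is *exact* if $q(\cdot|Y)=\pi(\cdot|Y)$ almost surely. Since the posterior has width of order $M^{-1/2}$, we measure the best achievable error by

$$\mathcal E_M=\inf_{\text{additive generators}}\Big(M\,\mathbb E\,W_2^2\big(q(\cdot|Y),\pi(\cdot|Y)\big)\Big)^{1/2},$$

where $W_2$ is the Wasserstein distance.

### 2.2 Exact Representations

We call the model a *natural exponential family* (NEF) if

$$p(y|\theta)=p_0(y)\exp\big(\eta^\top T(y)-\kappa(\eta)\big),\qquad \theta=\nabla\kappa(\eta)=\mathbb E_\theta T.$$

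Here $T\in\mathbb R^d$ is not confined to a hyperplane, and $\eta=\eta(\theta)$ lies in the interior $O$ of $\{\kappa<\infty\}$. Note that $\theta$ is required to be the mean parameter. The *variance function* is $V(\theta)=\nabla^2\kappa(\eta)$. We write $S=\sum_jT(y_j)$ and $\bar T=S/M$, and let $w$ be the prior density of $\eta$.

For $d=1$, the prior is *conjugate* if $w\propto\exp(n_0(m_0\eta-\kappa))$ on all of $O$, with $n_0>0$ and $m_0\in\kappa'(O)$. The posterior then has the same form, with parameters

$$n=n_0+M,\qquad s=(n_0m_0+S)/n.$$

By Morris [1982], a scalar NEF has a variance function of degree at most two if and only if, up to an affine map of $T$, it appears in Table 1.

| Family | $V(\theta)$ | Smallest exact class |
|---|---|---|
| Normal | $\alpha^2$ | shared |
| Gamma | $\beta^2\theta^2$ | shared |
| (Generalized) hyperbolic secant | $\alpha^2+\beta^2\theta^2$ | shared |
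| Poisson | $\theta$ | private |
| Negative binomial | $\theta+\theta^2/r$ | private |
| Binomial | $\theta-\theta^2/r$ | additive |

Table 1: The six quadratic families. The last column is established in Theorems 1 and 2.

**Proposition 1.** Under a conjugate prior, each family in Table 1 has an exact generator in the indicated class, for every $M$.

*Proof.* **Step 1**: For the first three families, write $V(x)=\alpha^2+\beta^2x^2$, allowing one coefficient to vanish. Since $d\eta/d\theta=1/V$, the posterior density is proportional to

$$\frac1{V(\theta)}\exp\Big(n\int_s^\theta\frac{s-x}{V(x)}\,dx\Big).$$

This is the speed density of the diffusion

$$dX_t=\tfrac n2(s-X_t)\,dt+\beta X_t\,dB_t+\alpha\,dB_t',\qquad X_0=s,$$

where $B,B'$ are independent Brownian motions. The state space is $\mathbb R$, or $(0,\infty)$ if $\alpha=0$. The scale density $\exp(-n\int_s^\theta(s-x)V(x)^{-1}dx)$ is not integrable at either end. Hence $X_t$ converges in law to the posterior [Kallenberg, 2002, Chapter 23].

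**Step 2**: Put $Z_t=\exp(\beta B_t-(n+\beta^2)t/2)$. Solving the linear equation gives

$$X_t=Z_t\Big(s+\frac{ns}2\int_0^tZ_u^{-1}du+\alpha\int_0^tZ_u^{-1}dB'_u\Big).$$

The process $(Z_t/Z_{t-u})_{u\le t}$ has the law of $(Z_u)_{u\le t}$. Letting $t\to\infty$, the posterior is therefore the law of $As+D$, where

$$A=\frac n2\int_0^\infty Z_u\,du,\qquad D=\alpha\zeta\Big(\int_0^\infty Z_u^2\,du\Big)^{1/2}$$

and $\zeta$ is an independent standard normal variable. The law of $\xi=(A,D)$ does not involve the data. Take $f(y,\xi)=A\,(n_0m_0+MT(y))/n+D$.

**Step 3**: Let $G,G',G_1,\dots,G_M$ be independent standard gamma processes, and put $H=G(a)+\sum_jG_j(T(y_j))$. In the remaining three families, conjugate priors are gamma or beta distributions with shape parameters $a$ or $(a,b)$. Posterior draws of the mean are, respectively,

$$\frac Hn,\qquad \frac{rH}{G'(b+Mr)},\qquad \frac{rH}{G(a)+G'(b)+\sum_jG_j(r)}.$$

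The first two are private generators. The third is additive, since its denominator does not involve the data. $\square$

### 2.3 Discussions

**Relationship with exponential functionals.** The laws in Step 2 are known from risk theory: they are the inverse gamma law of Dufresne [1990] and the Pearson type IV law of Paulsen [1993]. We use the fact that one pair $(A,D)$ serves every $s$.

**Relationship with the bootstrap.** Step 3 is standard beta–gamma algebra, and its last formula is the Bayesian bootstrap. Every average of the observations with data-independent random weights is additive, so our lower bounds apply to all such schemes.

## 3 Theory

In this section, we show that Proposition 1 exhausts the exact cases, and then quantify the failure in other models. Assumption 1 is in force throughout.

### 3.1 Exact Sampling

The following two theorems are proved in Appendix C.

**Theorem 1** (Shared noise). For every $d\ge1$, the following are equivalent.

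1. An exact shared generator exists for infinitely many $M$.
2. An exact shared generator exists for every $M$.
3. After an invertible affine change of $\theta$, the model is an NEF in which the coordinates of $T$ are independent and each is normal, gamma or hyperbolic secant. In addition, the coordinates of $\theta$ have independent conjugate priors.

For example, the conjugate Wishart, multinomial and unknown-mean-and-variance Gaussian models all have linear posterior means, but none is sampled exactly by (1) once $M$ is large. The only exception is the $1\times1$ Wishart model, which is gamma.

**Theorem 2** (Richer noise). Let $d=1$. An exact additive generator exists for infinitely many $M$, equivalently for all $M$, if and only if the model is one of the six families of Table 1, up to an affine map, with a conjugate prior. The same holds for private generators with the binomial family removed.

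### 3.2 Approximate Sampling

The next theorem is proved in Appendix B.

**Theorem 3** (Approximation barriers). For every $d\ge1$:

- **(a)** If the model is not an NEF, then $\liminf_M\mathcal E_M>0$.
- **(b)** If it is an NEF and $V$ is not a polynomial of degree at most two, then $\liminf_M\sqrt M\,\mathcal E_M>0$.
- **(c)** If it is an NEF and $b(\theta):=(\nabla\log w)(\eta(\theta))$ is not affine on $\Theta$, then $\liminf_M M\,\mathcal E_M>0$.

For $d=1$, the function $b$ is affine precisely when $\log w$ is a linear combination of $1$, $\eta$ and $\kappa$ on $\eta(\Theta)$, which is the conjugate form.

The order $M^{-1/2}$ in (b) is the usual error of a Gaussian approximation. Thus averaging can improve on that order only for quadratic variance functions, even when the prior is conjugate and the posterior mean is exactly linear.

## 4 Examples

### 4.1 Superposition of Uniform Distributions

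The first experiment of Yang et al. [2018] has $y_j=\theta+u_j$, with $\theta$ and the $u_j$ independent and uniform on $[-\frac12,\frac12]^d$. This model violates Assumption 1, but it can be treated directly.

**Proposition 2.** The minimum of $\mathbb E|\tilde\theta-\theta|^2$ over shared generators is $d/(12(M+1))$. The Bayes risk is $d/(2(M+2)(M+3))$.

*Proof.* The terms of (1) are i.i.d. given $(\theta,\xi)$, so $\mathbb E|f|^2\le M\,\mathbb E|\tilde\theta|^2$. By Jensen's inequality, it suffices to consider square-integrable $f$ that ignore $\xi$.

Let $\hat\theta=\sum_jy_j/(M+1)$. Since $\mathbb E[\theta|y_j]=y_j/2$,

$$\mathbb E[\theta-\hat\theta\,|\,y_j]=\frac{y_j}2-\frac{y_j+(M-1)y_j/2}{M+1}=0.$$

Hence $\hat\theta$ is optimal by orthogonality. Its error is $(\theta-\sum_ju_j)/(M+1)$, which gives the first formula.

In each coordinate, $\theta+\frac12$ and the values $y_j\bmod1$ are $M+1$ independent uniform points. The posterior of $\theta+\frac12$ is uniform on the union of the two spacings adjacent to it. The length $L$ of this union is $\mathrm{Beta}(2,M)$, and $d\,\mathbb EL^2/12$ is the second formula. $\square$

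For $M=10$, the two values are $d/132$ and $d/312$. Table 2 shows that part of the reported gap to the optimum cannot be removed by any amount of training.

| $d$ | 1 | 16 | 128 | 256 |
|---|---|---|---|---|
| Reported P-ABC test error | 0.009 | 0.182 | 2.749 | 4.266 |
| Best shared generator | 0.0076 | 0.121 | 0.970 | 1.939 |
| Bayes risk | 0.0032 | 0.051 | 0.410 | 0.821 |

Table 2: Mean square errors for $M=10$. The first row is from Yang et al. [2018].

### 4.2 Gaussian Mixtures and Sharpness

The second experiment of Yang et al. [2018] is the first model below. The other two show that the remaining exponents in Theorem 3 are also optimal (see Appendix D for the proof).

**Proposition 3.** The following rates hold, and shared generators attain them.

- **(a)** For $P_\theta=(\frac12+\theta)\mathcal N(-1,1)+(\frac12-\theta)\mathcal N(1,1)$ and the uniform prior on $(-\frac12,\frac12)$, we have $\mathcal E_M\asymp1$.
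- **(b)** For the NEF with $p_0=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, $T(y)=y$ and $w\propto e^{-\kappa}$, we have $\mathcal E_M\asymp M^{-1/2}$.
- **(c)** For $P_\theta=\mathcal N(\theta,1)$ and $\pi(\theta)\propto\exp(-\theta^2/2+\cos\theta)$, we have $\mathcal E_M\asymp M^{-1}$.

## 5 Conclusion

In this paper, we classified the regular posteriors that the averaged generator of P-ABC samples exactly, and gave three sharp barriers to approximation. Two problems remain open: exactness at a single fixed $M$, and the classification for private and additive generators when $d>1$, where we obtained only necessary conditions.

# Appendix

## A Technical Lemmas

We use two facts repeatedly. All the $P_\theta$ have the same null sets. The distance $W_2$ bounds both the difference of means and the difference of standard deviations along any unit vector.

**Lemma 1.** An additive generator with $\mathbb E|\tilde\theta|^2<\infty$ can be replaced, without increasing its error, by one for which

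$$\mathbb E[\tilde\theta|Y]=\frac1M\sum_ja_M(y_j),\qquad M\operatorname{Var}(v^\top\tilde\theta|Y)=\frac1{M(M-1)}\sum_{i\ne j}k_M(y_i,y_j).$$

For each $v$, the kernel $k_M$ is symmetric and satisfies $|k_M(y,y')|\le F(y)+F(y')$ for some $F$ with $\mathbb E_\theta F<\infty$ for almost every $\theta$.

*Proof.* By Fubini's theorem, there is a dataset $Y^0$ such that the output lies in $L^2(\xi)$ at $Y^0$, and also at $Y^0$ with any one entry replaced by almost any $y$. Taking differences from $Y^0$, we can write $\tilde\theta=\sum_j\phi_j(y_j)$ with $\phi_j(y)\in L^2(\xi)$.

For almost every $\theta$, this is a square-integrable sum of independent Hilbert-valued vectors under $P_\theta$. Hence $\mathbb E_\theta\|\phi_j\|^2<\infty$ for each $j$.

Now feed the observations to the generator in a uniformly random order. The error does not increase, because the posterior is symmetric and $W_2^2$ is convex in each argument. The mean becomes a symmetric sum of functions of one observation, and the variance a symmetric sum of functions of at most two. A multiple of $\sum_j\|\phi_j\|^2$ serves as $F$. $\square$

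**Lemma 2.** If $X_{M,1},\dots,X_{M,M}$ are i.i.d. and $M^{-1/2}\sum_jX_{M,j}\to0$ in probability, then $X_{M,1}\to0$ in probability.

*Proof.* Work coordinatewise. The degenerate convergence criterion for triangular arrays [Kallenberg, 2002, Chapters 5 and 15] shows that $\mathbb P(|X_{M,1}|>\sqrt M)\to0$, and that the mean and variance of $X_{M,1}\mathbf 1\{|X_{M,1}|\le\sqrt M\}$ tend to zero. $\square$

**Lemma 3.** In an NEF, let $\mu_M(t)$ and $\Sigma_M(t)$ be the posterior mean and covariance when $\bar T=t$. They are continuous on $\Theta$. Uniformly on each compact $K\subset\Theta$,

$$\mu_M(t)=t+\frac{b(t)}M+o(M^{-3/2}),\qquad M\Sigma_M(t)=V(t)+O(M^{-1}).\tag{2}$$

Moreover, for each $\delta>0$ there are $C,c>0$ such that, for every $Y$,

$$\mathbb P(\theta\in K,\ |\bar T-\theta|>\delta\mid Y)\le Ce^{-cM}.\tag{3}$$

*Proof.* The likelihood is proportional to $e^{ML_t(\eta)}$, where $L_t(\eta)=\eta^\top t-\kappa(\eta)$ is strictly concave and maximal at $\eta(t)$. Continuity follows by dominated convergence.

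Outside a fixed neighborhood of $\eta(t)$, the function $L_t$ is below its maximum by a constant. That region therefore contributes an exponentially small amount to posterior moments of order at most two. Inside a small neighborhood, Taylor expansion shows that the density of $z=\sqrt M(\theta-t)$ is proportional to

$$e^{-z^\top V(t)^{-1}z/2}\big(1+M^{-1/2}H_t(z)\big)+O(M^{-1})e^{-c|z|^2},$$

where $H_t$ is an odd polynomial of degree at most three. Hence $\mathbb E[z|Y]=O(M^{-1/2})$ and $\mathbb E[zz^\top|Y]=V(t)+O(M^{-1})$, which gives the covariance formula.

Let $\chi$ be smooth, compactly supported in $\eta(\Theta)$, and equal to one near $\eta(K)$. The identity $\int\nabla(\chi we^{ML_t})\,d\eta=0$ reads

$$M\,\mathbb E[(\theta-t)\chi\,|\,Y]=\mathbb E[b(\theta)\chi+\nabla\chi\,|\,Y].$$

Since $b$ is $C^1$, the moment estimates show that the right side is $b(t)+o(M^{-1/2})$. This proves (2).

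For (3), let $t\in\mathbb R^d$ and $\theta\in K$ satisfy $|t-\theta|>\delta$. Consider the ball of radius $\epsilon/2$ around $\eta(\theta)+\epsilon(t-\theta)/|t-\theta|$. For small fixed $\epsilon$, the function $L_t$ exceeds $L_t(\eta(\theta))$ on this ball by at least $\delta\epsilon/2-C\epsilon^2>0$. The prior mass of the ball is bounded below. So the ratio of posterior to prior density at $\theta$ is at most $Ce^{-cM}$. $\square$

The last lemma uses a bounded product as a test function, in the manner of Riesz products.

**Lemma 4.** Let $R=\frac1{M(M-1)}\sum_{i\ne j}k(y_i,y_j)$, where the $y_j$ are i.i.d. from $P$ and $k$ is real, symmetric and integrable. If $g$ is real, $|g|\le\sqrt M$ and $\int g^2dP\le C_0\le M/2$, then

$$\Big|\iint k(y,y')g(y')\,dP\,dP\Big|\le3e^{2C_0}\sqrt M\,\mathbb E|R|.$$

*Proof.* Write $k[z,z']=\iint k(y,y')z(y)z'(y')\,dP\,dP$. Let $\mathcal Z$ be the convex set of complex functions with $|z|\le1$ and $\operatorname{Re}\int z\,dP\ge1-C_0/M$. Since

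$$\mathbb E\Big[R\prod_jz(y_j)\Big]=\Big(\int z\,dP\Big)^{M-2}k[z,z],$$

we have $|k[z,z]|\le e^{2C_0}\mathbb E|R|$ on $\mathcal Z$. The identity

$$k[1,z]=2k\big[\tfrac{1+z}2,\tfrac{1+z}2\big]-\tfrac12k[1,1]-\tfrac12k[z,z]$$

then gives $|k[1,z]|\le3e^{2C_0}\mathbb E|R|$. Choose $z=\sqrt{1-g^2/M}+ig/\sqrt M\in\mathcal Z$ and take imaginary parts. $\square$

## B Proof of Theorem 3

In each part, suppose that the lower limit is zero. Choose generators witnessing this along a subsequence, in the form given by Lemma 1. We pass to further subsequences freely. In particular, a little-$o$ bound on a prior average of nonnegative quantities may be assumed to hold under $P_\theta$ for almost every $\theta$.

### B.1 Part (a)

Let $\dot\ell_\theta=\nabla_\theta\log p(\cdot|\theta)$. Under Assumption 1, the posterior mean $\mu(Y)$ satisfies

$$\sqrt M(\mu(Y)-\theta)=M^{-1/2}\sum_jI_\theta^{-1}\dot\ell_\theta(y_j)+o_{P_\theta}(1).$$

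See van der Vaart [1998, Lemma 7.6, Theorem 10.1, and the tail estimate in the proof of Theorem 10.8]. The generator's mean differs from $\mu(Y)$ by $o_{P_\theta}(M^{-1/2})$. By Lemma 2, for almost every $\theta$,

$$a_M\longrightarrow\theta+I_\theta^{-1}\dot\ell_\theta\quad\text{in }P_\theta\text{-probability}.$$

The $P_\theta$ are equivalent, so these limits all equal one function $T$ almost everywhere. Using a countable dense set of such $\theta$ and continuity, we obtain, outside a single null set,

$$\dot\ell_\theta(y)=I_\theta\,(T(y)-\theta)\qquad\text{for all }\theta\in\Theta.$$

Thus $\mathbb E_\theta T=\theta$ and $\operatorname{Cov}_\theta T=I_\theta^{-1}$. Integrating along a path from a fixed $\theta_0$ gives $p(y|\theta)\propto p(y|\theta_0)e^{\eta(\theta)^\top T(y)}$. Because $T$ is nondegenerate, $\eta(\theta)$ does not depend on the path. Its Jacobian is $I_\theta$, so its image is open and lies in $O$. Hence the model is an NEF.

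### B.2 Part (b)

Fix a unit vector $v$. Put $h(\theta)=v^\top V(\theta)v$, and let $h_\theta(t)=h(\theta)+\nabla h(\theta)^\top(t-\theta)$ be its tangent at $\theta$. Define

$$\sigma^2=M\operatorname{Var}(v^\top\tilde\theta|Y),\qquad\tau^2=M\operatorname{Var}(v^\top\theta|Y).$$

By hypothesis, $\mathbb E(\sigma-\tau)^2=o(M^{-1})$. Choose a closed ball $K\subset\Theta$ so small that $\eta(\theta)\pm4(\eta(\theta')-\eta(\theta))\in O$ for all $\theta,\theta'\in K$.

**Step 1**: We have

$$\mathbb E\big[\mathbf 1_K(\theta)\,|\tau^2-h_\theta(\bar T)|\big]=O(M^{-1}).$$

To see this, fix a small $\delta$. On $\{|\bar T-\theta|\le\delta\}$, the integrand is at most $C(M^{-1}+|\bar T-\theta|^2)$ by (2). On the complement, $|h_\theta(\bar T)|\le C|\bar T-\theta|^2$, and by (3) the term $\tau^2$ contributes at most $Ce^{-cM}\mathbb E\tau^2=O(Me^{-cM})$.

Now use $|\sigma^2-\tau^2|\le(\sigma-\tau)^2+2\tau|\sigma-\tau|$ and the Cauchy–Schwarz inequality. For almost every $\theta\in K$, we obtain

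$$\mathbb E_\theta|\sigma^2-h_\theta(\bar T)|=o(M^{-1/2}).\tag{4}$$

**Step 2**: Take two such points $\theta,\theta'$, at which the integrability in Lemma 1 also holds. Let

$$\Omega_M=\{y:M^{-1/3}\le p(y|\theta')/p(y|\theta)\le M^{1/3}\}.$$

By the choice of $K$ and Markov's inequality, $\Omega_M^c$ has probability $O(M^{-4/3})$ under both parameters. Let $P$ and $P'$ be $P_\theta$ and $P_{\theta'}$ conditioned on $\Omega_M$. All $M$ observations lie in $\Omega_M$ with probability tending to one, so (4) also holds for samples from $P$.

The density $g=dP'/dP$ is $O(M^{1/3})$ and is bounded in $L^2(P)$. Apply Lemma 4 to the kernel $k_M(y,y')-h_\theta\big((T(y)+T(y'))/2\big)$. This gives

$$\iint k_M\,dP\,dP'\longrightarrow h_\theta\Big(\frac{\theta+\theta'}2\Big).$$

**Step 3**: The left side is symmetric in $\theta$ and $\theta'$. By continuity, $h_{m-x}(m)=h_{m+x}(m)$ whenever $m\pm x\in K$. On the other hand, Taylor's formula gives

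$$h_{m-x}(m)-h_{m+x}(m)=\tfrac23\nabla^3h(m)[x,x,x]+o(|x|^3).$$

Hence $\nabla^3h=0$ on $K$, and so everywhere by analyticity. Since $v$ was arbitrary, $V$ has degree at most two.

### B.3 Part (c)

Here the two means differ by $o_{P_\theta}(M^{-3/2})$. By (2) and the differentiability of $b$,

$$M^{-1/2}\sum_j\Big\{M(a_M-T)(y_j)-b(\theta)-\nabla b(\theta)\,(T(y_j)-\theta)\Big\}=o_{P_\theta}(1).$$

Lemma 2 shows that $M(a_M-T)$ converges in probability to $b(\theta)+\nabla b(\theta)(T-\theta)$. As in part (a), this limit is the same for almost every $\theta$. Since $T$ is nondegenerate, $\nabla b$ is constant, and $b$ is affine on the connected set $\Theta$. $\square$

## C Proof of Theorems 1 and 2

Sufficiency follows from Proposition 1, applied coordinatewise with independent noises, because each class is closed under affine maps.

For necessity, suppose that an exact additive generator exists for infinitely many $M$, and restrict to these $M$. By Theorem 3, the model is an NEF and $V$ has degree at most two. We regard $V$ as a polynomial on all of $\mathbb R^d$.

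### C.1 The Constraint Imposed by the Noise

**Lemma 5.** If the generators are private, then $h=v^\top Vv$ is convex for every $v$. If they are shared, then $V(m)\succeq0$ for every $m\in\mathbb R^d$.

*Proof.* As in Proposition 2, $f$ is square-integrable. For fixed $y$, write $X=v^\top f(y,\xi,\xi_1)$ and set

$$\phi_M(y)=\sqrt M\,\big(\mathbb E[X|\xi]-\mathbb EX\big)\in L^2(\xi),\qquad\gamma_M(y)=\mathbb E\operatorname{Var}(X|\xi).$$

In the shared case, $\gamma_M=0$. Exactness gives, almost surely,

$$M\,v^\top\Sigma_M(\bar T)\,v=\Big\|\frac1M\sum_j\phi_M(y_j)\Big\|^2+\frac1M\sum_j\gamma_M(y_j).\tag{5}$$

Call $y$ typical if, for every $M$, the triple $(T,\phi_M,\gamma_M)(y)$ lies in the support of its law. Almost every $y$ is typical, because $L^2(\xi)$ is separable. By continuity of $\Sigma_M$, identity (5) holds for all typical $y_1,\dots,y_M$ with $\bar T\in\Theta$, *including datasets with repetitions*.

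Choose typical $x_1,\dots,x_k$ such that the convex hull of the $T(x_i)$ contains a point of $\Theta$ in its interior. This is possible because $T$ is nondegenerate and has its mean in $\Theta$. On the hyperplane $\sum_i\lambda_i=1$, define

$$F_M(\lambda)=\Big\|\sum_i\lambda_i\phi_M(x_i)\Big\|^2+\sum_i\lambda_i\gamma_M(x_i).$$

By (2) and (5), the quadratic polynomial $F_M(\lambda)-h(\sum_i\lambda_iT(x_i))$ tends to zero uniformly over the points of $M^{-1}\mathbb Z^k$ in a fixed nonempty open subset of the simplex. By polynomial interpolation, it tends to zero at every point of the hyperplane.

Each $F_M$ is convex, and is nonnegative in the shared case. The map $\lambda\mapsto\sum_i\lambda_iT(x_i)$ takes the hyperplane onto $\mathbb R^d$. Both claims follow. $\square$

For $d=1$, Morris's classification and Lemma 5 give the families listed in Theorem 2.

### C.2 Splitting the Model

The proof below uses the symmetry of third cumulants, a standard tool for variance functions [Casalis, 1996]. The extremal vector plays the role of an idempotent in the theory of Jordan algebras.

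**Lemma 6.** If an NEF has a variance function of degree at most two that is positive semidefinite on all of $\mathbb R^d$, then it is an affine image of a product of normal, gamma and hyperbolic secant families.

*Proof.* Normalize so that $0\in\Theta$ and $V(0)=I$. Write $V(m)x=x+m\circ x+Q_mx$, where $\circ$ is bilinear and $Q_m$ is homogeneous quadratic in $m$. Let $\rho$ be the quadrilinear form, symmetric within each pair of arguments, with $\rho(m,m;u,v)=u^\top Q_mv$.

Positivity of $u^\top V(tm)u$ for all real $t$ gives

$$Q_m\succeq0,\qquad\text{and}\qquad\rho(m,m;u,u)=0\ \Longrightarrow\ \langle m\circ u,u\rangle=0.\tag{6}$$

**Step 1**: By the chain rule,

$$\nabla^3\kappa[u,v,x]=\big\langle(V(m)x)\circ u,v\big\rangle+2\rho(m,V(m)x;u,v).$$

This polynomial in $m$ is symmetric in $u,v,x$. We draw three conclusions.

- From its constant part, $\langle x\circ u,v\rangle$ is fully symmetric.
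- Its linear part is $\kappa_4(m,x,u,v):=\langle m\circ x,u\circ v\rangle+2\rho(m,x;u,v)$. This is the fourth derivative of $\kappa$ at the base point, so it is fully symmetric. In particular, $\rho(m,x;u,v)=\rho(u,v;m,x)$.
- From its cubic part,

$$\rho(m,Q_mx;u,v)=\rho(m,Q_mu;x,v).\tag{7}$$

**Step 2**: Let the unit vector $e$ maximize $\rho(e,e;e,e)$, with maximum $\lambda\ge0$. The first- and second-order conditions are $Q_ee=\lambda e$ and

$$v^\top Q_ev+2\rho(e,v;e,v)\le\lambda\qquad\text{for unit }v\perp e.$$

Suppose that such a $v$ satisfies $Q_ev=\lambda'v$ with $\lambda'>0$. Taking $m=u=e$ and $x=v$ in (7) gives $\rho(e,v;e,v)=\lambda$. Then $\lambda'+2\lambda\le\lambda$, which is impossible. Therefore $Q_e=\lambda ee^\top$.

**Step 3**: Let $v\perp e$. Then $\rho(e,e;v,v)=\rho(v,v;e,e)=0$, so (6) gives

$$Q_ve=0,\qquad\langle e\circ v,v\rangle=0,\qquad\langle e\circ e,v\rangle=0.$$

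By polarization, $e\circ v=0$ and $e\circ e\in\mathbb Re$. Consequently,

$$2\rho(e,v;e,v)=\kappa_4(e,v,e,v)=\kappa_4(e,e,v,v)=0.$$

Polarizing again, $\rho(e,x;e,v)=0$ for $x,v\perp e$. For any $m=te+x$ with $x\perp e$, we obtain

$$e^\top V(m)v=\langle m,e\circ v\rangle+t^2e^\top Q_ev+2t\rho(e,x;e,v)+e^\top Q_xv=0.$$

Thus $\kappa$ splits as a sum, and $e^\top T$ is independent of the projection of $T$ onto $e^\perp$. Both factors satisfy the hypothesis, so induction reduces us to $d=1$. A nonnegative scalar polynomial of degree at most two is $\alpha^2+\beta^2m^2$ after translation, and Table 1 completes the proof. $\square$

### C.3 Identifying the Prior

It remains to prove conjugacy in both theorems. We adapt the argument of Diaconis and Ylvisaker [1979] so that it covers matrix coefficients and lattice supports together.

**Step 1**: In every remaining case, up to an affine map, $T$ has either a positive continuous density on a product of open intervals or positive masses on an interval of integers.

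By Lemma 1, $\mu_M(\bar T)=M^{-1}\sum_ja_M(y_j)$. Condition on $t_j=T(y_j)$ under some $P_\theta$ for which $a_M$ is integrable. This gives $\mu_M(M^{-1}\sum_jt_j)=\sum_jg(t_j)$ for a locally integrable $g$. The mixed distributional derivative, or mixed difference, in $t_1,t_2$ vanishes. Hence, almost surely,

$$\mathbb E[\theta|Y]=A_MS+c_M.$$

Translate $\theta$ and $T$ so that $\mathbb E\theta=0$. Since $\bar T\to\theta$, martingale convergence gives $\mathbb E[\theta|Y]\to\theta$ in $L^2$. So $A_M$ is invertible for large $M$. It follows that $S\in L^2$, that $\mathbb E\operatorname{tr}V(\theta)<\infty$, and that $c_M=0$.

**Step 2**: Put $N=A_M^{-1}-MI$. For every square-integrable $G(Y)$,

$$\mathbb E[(S-M\theta)G]=N\,\mathbb E[\theta G].$$

The choice $G=T(y_1)^\top$ shows that $N=\mathbb E[V(\theta)]\operatorname{Cov}(\theta)^{-1}$. Thus $N$ does not depend on $M$ and has positive eigenvalues.

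Next take $G=\varphi(\bar T)$ with $\varphi\in C_c^\infty(\mathbb R^d)$. Given $\theta$, the left side is $M\,\mathbb E_\theta[(\bar T-\theta)(\varphi(\bar T)-\varphi(\theta))]$. This converges to $V(\theta)\nabla\varphi(\theta)$ and is bounded by $C\operatorname{tr}V(\theta)$. By dominated convergence,

$$\mathbb E[V(\theta)\nabla\varphi(\theta)]=N\,\mathbb E[\theta\varphi(\theta)].$$

In natural coordinates, this says that $\nabla w=-wN\nabla\kappa$ as distributions on all of $O$, with $w$ extended by zero outside $\eta(\Theta)$. Repeated differentiation shows that $w$ has a smooth version. Solving the equation along segments shows that this version is positive throughout $O$. For $d=1$, this is the conjugate prior, which proves Theorem 2.

**Step 3**: In the setting of Theorem 1, Lemma 6 gives $V=\operatorname{diag}(V_i(\theta_i))$. Scale the normal coordinates to have $V_i=1$. The matrix $\nabla^2\log w=-NV$ is symmetric, so

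$$N_{ij}V_j(\theta_j)=N_{ji}V_i(\theta_i).$$

For $i\ne j$, this forces $N_{ij}=N_{ji}=0$ unless both coordinates are normal. On the normal coordinates $N$ is symmetric, and a rotation diagonalizes it without changing $V$. Hence $w$ is a product of conjugate priors, which proves Theorem 1. $\square$

## D Proof of Proposition 3

All three models satisfy Assumption 1, with tests based on the sample mean. We write $\bar g=M^{-1}\sum_jg(y_j)$, $n=M+1$ and $s=\sum_jy_j/n$.

We use the following consequence of the logarithmic Sobolev and Talagrand inequalities [Otto and Villani, 2000]. If $\nu\propto e^{-U}$ with $U''\ge\lambda>0$, and $\nu_0\propto e^{-U_0}$ is Gaussian, then

$$W_2(\nu,\nu_0)\le\lambda^{-1}\|U'-U_0'\|_{L^2(\nu_0)}.\tag{8}$$

**Part (a).** The score is $-2\tanh y/(1-2\theta\tanh y)$. Scores at different parameters are not affine functions of one another, so the model is not an NEF and Theorem 3(a) applies. The generator $\tilde\theta=-\bar y/2$ has $\mathbb EW_2^2=\mathbb E|\tilde\theta-\theta|^2=O(M^{-1})$.

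**Part (b).** Here $\kappa=\eta^2/2+\log\cosh\eta$ and $V=1+\operatorname{sech}^2\eta$. This variance function is bounded and nonconstant on $\Theta=\mathbb R$, so Theorem 3(b) applies.

The posterior of $\eta$ has potential $U=n(\kappa-s\eta)$, with $U''\ge n$ and $|U'''|\le Cn$. By (8), it is within $C/n$ of $\mathcal N(\eta(s),1/(nV(s)))$. Since $\kappa''$ and $\kappa'''$ are bounded, the posterior of $\theta=\kappa'(\eta)$ is within $C/n$ of $\mathcal N(s,V(s)/n)$.

The bounded function $g(y)=e^{1/2}\operatorname{sech}y$ satisfies $\mathbb E_\theta g=\operatorname{sech}\eta$. For independent standard normal $\zeta,\zeta'$, consider the shared generator

$$\tilde\theta=s+n^{-1/2}(\zeta+\bar g\,\zeta').$$

Its law is within $n^{-1/2}|\bar g-\operatorname{sech}\eta(s)|$ of $\mathcal N(s,V(s)/n)$. This quantity is $O(M^{-1})$ in $L^2$, so $\mathcal E_M=O(M^{-1/2})$.

**Part (c).** Here $b(\theta)=-\theta-\sin\theta$ is not affine, so Theorem 3(c) applies. The posterior has potential $U(x)=n(x-s)^2/2-\cos x$, with $U''\ge M$.

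Take $g(y)=e^{1/2}\sin y$, so that $\mathbb E_\theta g=\sin\theta$, and let $\tilde\theta=s-\bar g/n+n^{-1/2}\zeta$. By (8),

$$\mathbb EW_2^2\le M^{-2}\,\mathbb E(\sin\tilde\theta-\bar g)^2=O(M^{-3}).$$

Hence $\mathcal E_M=O(M^{-1})$. $\square$
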